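# Constant step-size SGD creates concentration of measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimension-free concentration bounds for stochastic gradient descent (SGD) are usually inherited: they assume that all Lipschitz functions of a gradient sample already concentrate. We show that SGD produces this property by itself. Take a smooth $\mu$-strongly convex objective, a step-size $\gamma$, and gradient noise of norm at most $R$ whose covariance has top eigenvalue $s^2$. Under the invariant distribution, every 1-Lipschitz function satisfies the Gaussian deviation bound $s\sqrt{\gamma\log(1/\delta)/\mu}$ up to a remainder of order $\gamma R\log(1/\delta)$. For well-conditioned problems with weakly state-dependent noise, concentration is therefore dimension-free once $1/(\gamma\mu)$ exceeds $R^2/s^2$, up to a logarithm for non-quadratic objectives. This threshold is optimal. The invariant distribution can then still be far from every Gaussian, and a plain sample mean may need $(R^2/s^2)^2$ samples to concentrate as well. The proof rests on a new transport inequality for sums of i.i.d. vectors with slowly varying weights.

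## 1 Introduction

Let $\mathcal L(\theta)=\mathbb E\,\ell(\theta,\zeta)$ be a $\mu$-strongly convex objective on $\mathbb R^d$ with minimizer $\theta^\star$. Given i.i.d. samples $(\zeta_t)$ and a step-size $\gamma$, SGD is the Markov chain
$$\theta_{t+1}=\theta_t-\gamma\nabla\ell(\theta_t,\zeta_t)=\theta_t-\gamma\nabla\mathcal L(\theta_t)-\gamma\,\varepsilon_{\zeta_t}(\theta_t).\tag{1}$$
We are interested in the fluctuations of $f(\theta)$, where $f$ is any 1-Lipschitz function and $\theta$ follows the invariant distribution $\pi_\gamma$.

Merad and Gaïffas [1, Proposition 3] give the bound $K\sqrt{\gamma/\mu}$ for these fluctuations. Their Assumption 4 requires every 1-Lipschitz function of one gradient sample to concentrate at scale $K$. Their dimension-free confidence bounds all depend on this assumption. They ask whether it follows, with a dimension-free $K$, from concentration of the linear functions of the noise.

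It does not. A vector of $d$ random signs multiplied by a fair coin in $\{0,1\}$ is sub-Gaussian, but its norm fluctuates at scale $\sqrt d$. The same happens whenever a gradient is a feature vector times a random scalar residual. The question that remains is whether the *conclusion* of [1] holds without the assumption. We show that it does at small step-sizes, and that only the covariance of the noise enters the leading term.

### 1.1 Main contributions

- We prove a transport inequality for the invariant distribution and the late iterates of SGD (Theorem 1). Its leading term is the Gaussian one, with the exact constant. Its remainder is proportional to $\gamma R$, the size of the noise in a single step. The noise may be discrete, and neither the dimension nor a concentration constant of the noise appears.
- For sums of bounded i.i.d. vectors with slowly varying weights, we show that the Chernoff bound for linear functions extends to all Lipschitz functions (Theorem 2). The error is of the size of one summand. This gives sub-Gaussian bounds and bounds for Polyak-Ruppert averages in the linear case.
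- For strongly multiplicative noise, we prove a variance bound with the optimal power of the Lipschitz constant of the noise (Theorem 3).
- We give lower bounds (Proposition 2). They also show that the phenomenon fails for unweighted sums and is not explained by Gaussian approximation.

### 1.2 Related works

**Inherited concentration.** A contracting Markov chain inherits concentration from its transition kernel [2, 3, 4]. This principle is applied to stochastic approximation in [5, 1] and, recently, to neural networks in [6]. For general noise bounded by $R$, the one-step constant is of order $R$, so these results give fluctuations $R\sqrt{\gamma/\mu}$. Typically $R\approx s\sqrt d$.

**Gaussian approximation.** Moment expansions of $\pi_\gamma$ are given in [7], and Wasserstein bounds between $\pi_\gamma$ and a Gaussian in [8, 9]. The rate in [9] is optimal in $\gamma$, with a constant depending on $d$. For sums of $N$ bounded isotropic vectors, the Wasserstein error is in general smaller than one directional standard deviation only when $N\gtrsim d^2$ [10].

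**Convex and non-convex functions.** Talagrand's inequality [11] controls norms of sums through their directional variance, and sub-Gaussian vectors are dominated by Gaussians on convex functions [12]. Convexity cannot be dropped on the discrete cube [13, Chapter 1], and its role for infinitely divisible vectors is raised in [14]. For a non-quadratic objective, even a coordinate of $\theta_t$ is a non-convex function of the noise.

**Tools.** We use Marton's entropy and coupling method [2] and the soft local times of Popov and Teixeira [15]. That a drift can regularize a jump process through its jump times is known from work on absolute continuity, for instance [16]. Our treatment of the nonlinearity is a discrete version of Young's integration argument [17].

### 1.3 Paper organization

Section 2 gives the assumptions and Section 3 the main theorem. Section 4 presents the underlying coupling and the linear case. Section 5 treats strongly multiplicative noise. Sections 6 and 7 contain lower bounds and applications. Proofs are in the Appendix.

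## 2 Setting and notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|Z\|_{L_2}=(\mathbb E\|Z\|^2)^{1/2}$, and $\mathcal D(Z)$ for the distribution of $Z$. The Wasserstein distances are $\mathcal W_p$ and the relative entropy is $\mathrm{KL}$. The letters $C,c$ denote positive universal constants, and $f$ is always a 1-Lipschitz function.

**Assumption 1.** The objective is twice differentiable, $\mu I\preceq\nabla^2\mathcal L\preceq LI$, and $\nabla^2\mathcal L$ is $M$-Lipschitz. The step-size satisfies $\gamma\le 1/(2L)$.

**Assumption 2.** The noise $\varepsilon_\zeta(\theta)$ is centered. The iteration stays in a closed set $\Theta\ni\theta^\star$, possibly $\mathbb R^d$, and for all $\theta\in\Theta$,
$$\|\varepsilon_\zeta(\theta)\|\le R\ \text{ a.s.},\qquad \mathcal W_2\big(\mathcal D(\varepsilon_\zeta(\theta)),\mathcal D(\varepsilon_\zeta(\theta^\star))\big)\le L_{\mathcal W}\|\theta-\theta^\star\|.$$

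The last condition is weaker than [1, Assumption 5]. The Lipschitz Hessian is not assumed in [1], but it is in [7, 9]. The noise is *additive* if its distribution does not depend on $\theta$. We set
$$s^2=\|\mathrm{Cov}\,\varepsilon_\zeta(\theta^\star)\|,\qquad d_{\rm eff}=\frac{R^2}{s^2},\qquad\kappa=\frac L\mu,\qquad\alpha=1-\gamma\mu,\qquad n=\frac1{\gamma\mu}.$$
The gradient step $g_\gamma(\theta)=\theta-\gamma\nabla\mathcal L(\theta)$ is $\alpha$-Lipschitz, so an iterate depends mostly on the last $n$ samples.

## 3 Concentration of the Iterates and the Invariant Distribution

Define
$$\Lambda=\kappa^{3/2}+\frac{L_{\mathcal W}}{\mu}+\frac{MR\sqrt\gamma}{\mu^{3/2}}\Big(\sqrt\kappa+\log\frac1{\gamma L}\Big).$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $\pi$ be either an invariant distribution on $\Theta$ or the distribution of $\theta_T$. In the second case, suppose that $\|\theta_0-\theta^\star\|\le r_0$ a.s. for some $r_0\ge R/\mu$, and that $T\ge2n\log(r_0/(\gamma R))$. Then every distribution $\nu$, with $H=\mathrm{KL}(\nu\|\pi)$, satisfies*
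$$\mathcal W_1(\nu,\pi)\le s\sqrt{\frac{\gamma H}{\mu}}+C\Lambda\,\gamma R\,(1+H).\tag{2}$$
*Consequently, for $\theta\sim\pi$, every 1-Lipschitz $f$ and every $u>0$,*
$$\mathbb P\Big(f(\theta)-\mathbb Ef(\theta)>s\sqrt{\frac{\gamma u}{\mu}}+C\Lambda\,\gamma R\,(1+u)\Big)\le e^{-u}.\tag{3}$$

The proof is in Section B.3. The leading constant is exact. Indeed, for a quadratic in dimension one with additive noise, $(\theta-\theta^\star)/\sqrt\gamma$ tends to $\mathcal N(0,s^2/(2\mu))$ as $\gamma\to0$.

When $n\ge\Lambda^2d_{\rm eff}$, Inequality (3) shows that $f(\theta)-\mathbb Ef(\theta)$ is sub-exponential with constant $Cs\sqrt{\gamma/\mu}$. This is the conclusion of [1, Proposition 3(b)], with the standard deviation $s$ in place of $K$. If $\kappa$, $L_{\mathcal W}/\mu$ and $Ms/\mu^2$ are bounded, a sufficient condition is
$$n\gtrsim d_{\rm eff}\log(2d_{\rm eff}),\qquad\text{or }\ n\gtrsim d_{\rm eff}\ \text{ for a quadratic objective.}$$

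**Unbounded noise.** Suppose that $\Theta=\mathbb R^d$, that $\theta\mapsto\mathcal D(\varepsilon_\zeta(\theta))$ is $L_{\mathcal W}$-Lipschitz for $\mathcal W_2$, and that $\gamma L_{\mathcal W}^2\le\mu/4$. Project the noise onto the ball of radius $R$ and recenter it. The new noise satisfies Assumption 2 with radius $2R$, the same $L_{\mathcal W}$ and no larger $s$.

Let $\omega^2=\sup_\theta\mathbb E(\|\varepsilon_\zeta(\theta)\|-R)_+^2$. If the two chains are coupled optimally at each step, their difference satisfies
$$\mathbb E\|\Delta_{t+1}\|^2\le(\alpha^2+2\gamma^2L_{\mathcal W}^2)\,\mathbb E\|\Delta_t\|^2+2\gamma^2\omega^2.$$
Hence $\|\Delta_T\|_{L_2}\le2\omega\sqrt{\gamma/\mu}$. By Markov's inequality, (3) holds for $\theta_T$ with failure probability $2e^{-u}$ and the extra term $4\omega e^{u/2}\sqrt{\gamma/\mu}$. For $K_0$-sub-Gaussian noise vectors, the choice $R=CK_0\sqrt{d+u+\log n}$ makes this term smaller than the remainder.

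## 4 Weighted Sums and the Linear Case

A change of measure with entropy of order one can alter the composition of $n$ samples by about $\sqrt n$ of them. Replacing these samples moves the iterate by about $\gamma Rn^{1/4}$, which is too much. We instead keep all the samples and change their *order*. Each one moves by about $\sqrt n$ positions, so its weight changes by about $\gamma/\sqrt n$. These $n$ changes are orthogonal after centering, and their total is of order $\gamma R$.

To state this precisely, let $\rho$ be a centered distribution on the ball of radius $R$ in $\mathbb R^d$. For matrices $A_k\in\mathbb R^{m\times d}$ with $\sum_{k\ge1}\|A_k\|<\infty$, set
$$[A]^2=\sup_k\|A_k\|^2+\sum_{k\ge1}k\,\|A_{k+1}-A_k\|^2.$$
The weights $(1-1/N)^k$ and $(1-k/N)_+$ have $[A]\le C$ for every $N$. The flat weights $\mathbf 1_{k\le N}$ have $[A]^2=N+1$.

**Proposition 1.** *Let $(X_k)_{k\ge1}$ have a distribution $Q$ with $H=\mathrm{KL}(Q\|\rho^{\otimes\mathbb N})<\infty$, and let $m_k=\mathbb E[X_k\mid X_1,\dots,X_{k-1}]$. There is a coupling with a sequence $(X_k')\sim\rho^{\otimes\mathbb N}$ such that, for all deterministic weights $(A_k)$,*
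$$\Big\|\sum_kA_k(X_k-X_k'-m_k)\Big\|_{L_2}\le CR\,[A]\sqrt{1+H}.$$

The coupling is built in Section B.1. It does not depend on the weights, which is what allows us to treat nonlinear gradients.

**Theorem 2.** *Let $S=\sum_kA_kX_k$, where the $X_k$ are i.i.d. with distribution $\rho$. Let*
$$\Gamma(u)=\inf_{\lambda>0}\frac1\lambda\Big(u+\sup_{\|v\|=1}\log\mathbb Ee^{\lambda\langle v,S\rangle}\Big)$$
*be the Chernoff bound for its linear functions. Then every $\nu$, with $H=\mathrm{KL}(\nu\|\mathcal D(S))$, satisfies*
$$\mathcal W_1(\nu,\mathcal D(S))\le\Gamma(H)+CR[A]\sqrt{1+H}.$$
*Consequently, for every 1-Lipschitz $f$ and every $u>0$,*
$$\mathbb P\Big(f(S)-\mathbb Ef(S)>\Gamma(u)+CR[A]\sqrt{1+u}\Big)\le e^{-u}.$$

**Corollary 1.** *Let Assumptions 1 and 2 hold with a quadratic objective and additive noise, and let $(\theta_t)$ be stationary. Each of the following bounds holds with probability at least $1-e^{-u}$.*

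*(a) If $\mathbb Ee^{\langle v,\varepsilon\rangle}\le e^{K_0^2\|v\|^2}$ for all $v$, then*
$$f(\theta_0)-\mathbb Ef(\theta_0)\le2K_0\sqrt{\gamma u/\mu}+C\gamma R\sqrt{(1+u)\log(e\kappa)}.$$

*(b) For $N\ge n$, the average $\bar\theta=\frac1N\sum_{t=1}^N\theta_t$ satisfies*
$$f(\bar\theta)-\mathbb Ef(\bar\theta)\le\frac{s\sqrt{2u}+CR\sqrt{\gamma\mu(1+u)}}{\mu\sqrt N}+\frac{Ru}{3\mu N}.$$

Both results are proved in Section B.2. Part (a) turns sub-Gaussian linear functions of the noise into sub-Gaussian Lipschitz functions under $\pi_\gamma$. In part (b), the fluctuations are of order $s/(\mu\sqrt N)$ whenever $N\ge n\ge d_{\rm eff}$, whatever the condition number.

## 5 Strongly Multiplicative Noise

In regression with features of norm $\sqrt d$, the ratio $L_{\mathcal W}/\mu$ is typically of order $\sqrt d$. For smooth convex losses, it can be replaced by its square root in the bound on the standard deviation.

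**Assumption 3.** Each loss is twice continuously differentiable, with $0\preceq\nabla^2\ell(\theta,\zeta)\preceq I/\gamma$. For all $\theta,\theta'\in\mathbb R^d$ and all unit vectors $v$,
$$\|(\nabla^2\ell(\theta,\zeta)-\nabla^2\mathcal L(\theta))v\|_{L_2}\le L_{\mathcal W},\qquad\mathbb E\|(\nabla^2\ell(\theta,\zeta)-\nabla^2\ell(\theta',\zeta))v\|\le M'\|\theta-\theta'\|.$$

**Theorem 3.** *Let Assumptions 1, 2 and 3 hold. Set $\bar s^2=\sup_{\theta\in\Theta}\|\mathrm{Cov}\,\varepsilon_\zeta(\theta)\|$ and $\Lambda'=\kappa+L_{\mathcal W}/\mu+MR/\mu^2$. For every 1-Lipschitz $f$,*
$$\sqrt{\mathrm{Var}_{\pi_\gamma}f}\le C\kappa\Big(\bar s\sqrt{\frac\gamma\mu}+\gamma R\sqrt{\Lambda'+\log d}+\frac{\gamma^2R^2\Lambda'M'}{\mu}\Big).$$

The proof, in Section B.4, moves a single sample through time.

## 6 Lower Bounds

**Proposition 2.**

*(a) Let $\mathcal L(\theta)=\mu\|\theta\|^2/2$ and $\varepsilon=BU$, with $B$ and $U$ independent and uniform on $\{0,1\}$ and $\{\pm1\}^d$. This noise is sub-Gaussian with a universal constant, and $R=\sqrt d$. For every $\gamma\le1/\mu$,*
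$$\mathrm{Var}_{\pi_\gamma}\|\theta\|\ge\gamma^2R^2/32.$$

*(b) Let $S$ be the sum of $N$ independent uniform points of $\{\pm Re_1,\dots,\pm Re_d\}$, so that $\|\mathrm{Cov}\,S\|=NR^2/d$. Some 1-Lipschitz $f$ has $\mathrm{Var}f(S)\ge R^2\sqrt N/7$.*

*(c) For $d\ge2$, there is a least-squares problem satisfying Assumptions 1–3 with $\mu=L=1$, $M=M'=0$, $\bar s\le2$, $R=3\sqrt d$, $L_{\mathcal W}=\sqrt d$ and $\gamma=1/d$, for which some 1-Lipschitz $f$ has*
$$\mathrm{Var}_{\pi_\gamma}f\ge\gamma^2R^2L_{\mathcal W}/(63\mu).$$

*(d) Let $\mathcal L(\theta)=\|\theta\|^2/2$ and $\gamma=1/d$, with noise uniform on $\{\pm\sqrt d\,e_j\}_{j\le d}$. Then $\mathrm{Var}_{\pi_\gamma}f\le C/d$ for all 1-Lipschitz $f$. However, for large $d$, every Gaussian distribution is at $\mathcal W_2$ distance at least $c$ from $\pi_\gamma$.*

The proof is in Section B.5. By (a), the remainder $\gamma R$ and the threshold $n\gtrsim d_{\rm eff}$ are necessary, even for sub-Gaussian noise. By (b), an unweighted sum can need $N\gtrsim d_{\rm eff}^2$, so the gradual forgetting of old samples is essential. By (c), the power $\sqrt{L_{\mathcal W}/\mu}$ in Theorem 3 cannot be lowered. In (d), the distance to the Gaussians is comparable to the typical value of $\|\theta\|$.

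## 7 Applications

### 7.1 Exponential families

For penalized maximum likelihood in an exponential family with log-partition function $\mathcal A$, the loss is
$$\ell(\theta,\zeta)=\mathcal A(\theta)-\langle\theta,\zeta\rangle+\tfrac\mu2\|\theta\|^2.$$
The gradient is nonlinear, but the noise $\mathbb E\zeta-\zeta$ is additive, so $L_{\mathcal W}=0$.

For example, take $\mathcal A(\theta)=\sum_j\log(1+e^{\theta_j})$ and any data distribution on $\{0,1\}^d$. Then $R=\sqrt d$, $L=\mu+1/4$ and $M\le1$. For fixed $\mu$ and $u$, Theorem 1 gives the deviation
$$\sqrt{\gamma\,\|\mathrm{Cov}\,\zeta\|\,u/\mu}+o(\sqrt\gamma)\qquad\text{as }\gamma d\log(2d)\to0.$$
No condition on the dependence between the coordinates of $\zeta$ is needed. In this generality, the inherited bound is of order $\sqrt{\gamma d}$.

### 7.2 Logistic regression

Let $\ell(\theta,(X,Y))=\log(1+e^{-YX^\top\theta})+\frac\mu2\|\theta\|^2$. Suppose that $\|X\|\le\sqrt d$ and that $\mathbb E|\langle v,X\rangle|^3\le1$ for all unit vectors $v$. For $\gamma\le1/(d+2\mu)$, Assumptions 1–3 hold with
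$$L=\mu+\tfrac14,\qquad M=1,\qquad\bar s\le1,\qquad R=2\sqrt d,\qquad L_{\mathcal W}=M'=\sqrt d.$$
Theorem 3 gives, with a constant depending only on $\mu$,
$$\sqrt{\mathrm{Var}_{\pi_\gamma}f}\le C_\mu\big(\sqrt\gamma+\gamma d^{3/4}+\gamma^2d^2\big).$$
The fluctuations are thus dimension-free for $\gamma\le d^{-3/2}$. The data distribution may be discrete, so sampling with replacement from a finite dataset is covered.

## 8 Conclusion and Discussion

The contraction that makes SGD converge also improves its concentration. A sample can be removed continuously by moving it into the past, and this makes Lipschitz functions of the iterate concentrate at the scale set by the noise covariance.

Some questions remain open. We have not shown that the powers of $\kappa$, the logarithms or the Lipschitz Hessian are necessary. Theorem 3 controls only the variance. For regression with general features, our results do not determine the threshold between $\gamma=d^{-3/2}$, where Section 7.2 is dimension-free, and $\gamma=1/d$, where Proposition 2(c) gives a least-squares counterexample.

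## A Preliminary lemmas

We use the chain rule for relative entropy and the entropy inequality
$$\mathbb E_Q\phi\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^\phi.\tag{4}$$

**Lemma 1.** *Suppose that $\mathcal W_1(\nu,\pi)\le\varphi(\mathrm{KL}(\nu\|\pi))$ for all $\nu$, with $\varphi$ nondecreasing. Then $\pi(f-\mathbb E_\pi f>\varphi(u))\le e^{-u}$.*

*Proof.* Otherwise, let $\nu$ be $\pi$ conditioned on this event. Then $\mathrm{KL}(\nu\|\pi)<u$, while $\mathcal W_1(\nu,\pi)\ge\mathbb E_\nu f-\mathbb E_\pi f>\varphi(u)$. ∎

**Lemma 2.** *Under $P$, let $Z$ be centered with $\|Z\|\le b$ and $\|\mathrm{Cov}\,Z\|\le v$. If $h=\mathrm{KL}(Q\|P)$, then*
$$\|\mathbb E_QZ\|\le\min\big(\sqrt{2vh}+bh/3,\ b\sqrt{2h}\big),\qquad\mathbb E_Q\|Z\|^2\le2\,\mathbb E_P\|Z\|^2+b^2h.$$

*Proof.* For a unit vector $w$, the Bernstein and Hoeffding bounds on $\log\mathbb E_Pe^{\lambda\langle w,Z\rangle}$ are $\lambda^2v/(2-2\lambda b/3)$ and $\lambda^2b^2/2$. Insert each in (4) and optimize over $\lambda$. For the second claim, take $\phi=\|Z\|^2/b^2$ and use $e^x\le1+2x$ on $[0,1]$. ∎

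**Lemma 3.** *Let $\Delta_{t+1}=U_t+Z_{t+1}$ be adapted to $(\mathcal F_t)$, where $U_t$ is $\mathcal F_t$-measurable, $\|U_t\|\le\alpha\|\Delta_t\|$, $\|\Delta_0\|\le a$ and $\|Z_t\|\le b$. Suppose that, under $\mathbb P$,*
$$\mathbb E[Z_{t+1}\mid\mathcal F_t]=0,\qquad\mathbb E[\|Z_{t+1}\|^2\mid\mathcal F_t]\le v_t.$$
*Let $\mathrm{KL}(\mathbb Q\|\mathbb P)\le H$ and $V=\sum_{t<T}\alpha^{2(T-1-t)}\mathbb E_{\mathbb Q}v_t$. Then*
$$\|\Delta_T\|_{L_2(\mathbb Q)}\le\alpha^Ta+2b\sqrt{(T\wedge n)(1+H)},\tag{5}$$
$$\mathbb E_{\mathbb Q}\|\Delta_T\|\le\alpha^Ta+2\sqrt{V(1+H)}+b(1+H).\tag{6}$$

*Proof.* All expectations are under $\mathbb Q$. Let $h_t$ be the relative entropy between the conditional distributions of $Z_{t+1}$ given $\mathcal F_t$ under $\mathbb Q$ and $\mathbb P$. The chain rule gives $\sum_t\mathbb Eh_t\le H$.

Set $\beta_t=\alpha^{T-1-t}$, $m_t=\mathbb E[Z_{t+1}\mid\mathcal F_t]$, $c_t=\mathbb E[\|Z_{t+1}\|^2\mid\mathcal F_t]$, and define $W_t\ge0$ by
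$$W_t^2=\alpha^{2(T-t)}\|\Delta_t\|^2+\mathbb E\Big[\sum_{j=t}^{T-1}\beta_j^2c_j\,\Big|\,\mathcal F_t\Big].$$
Since $\beta_t\|U_t\|\le W_t$, expanding the square gives
$$\mathbb E[W_{t+1}^2\mid\mathcal F_t]\le W_t^2+2\beta_t^2\|U_t\|\|m_t\|\le(W_t+\beta_t\|m_t\|)^2.$$
For $p\in\{1,2\}$, Jensen's and Minkowski's inequalities then give
$$\|\Delta_T\|_{L_p}\le\alpha^Ta+\Big(\sum_t\beta_t^2\,\mathbb Ec_t\Big)^{1/2}+\sum_t\beta_t\|m_t\|_{L_p}.$$
We bound $m_t$ and $c_t$ by Lemma 2. For (5), use $c_t\le b^2$, $\|m_t\|\le b\sqrt{2h_t}$ and $\sum_t\beta_t^2\le T\wedge n$. For (6), use $c_t\le2v_t+b^2h_t$ and $\|m_t\|\le\sqrt{2v_th_t}+bh_t/3$. The Cauchy-Schwarz inequality finishes both cases. ∎

**Lemma 4.** *Let $A(t)$ be the piecewise linear interpolation of $(A_k)$, taken constant on $[0,1]$.*

*(a) Let $\tau$ be continuous, piecewise linear and nondecreasing, with $\tau(0)=0$ and $\mathcal E=\int_0^\infty\frac{(\tau'-1)^2}{\tau'+1}dt<\infty$. Then $\tau(t)\to\infty$ and*
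$$\int_0^\infty\|A(t)-A(\tau(t))\|^2\,\tau'(t)\,dt\le16[A]^2\mathcal E.$$

*(b) If $t_k$ is a sum of $k$ independent standard exponential variables, then*
$$\sum_k\mathbb E\|A(t_k)-A_k\|^2\le C[A]^2.$$

*Proof.* We use two elementary bounds, the first for $x\le y$:
$$\|A(y)-A(x)\|^2\le(y-x)\int_x^y\|A'(r)\|^2dr,\qquad\int_0^\infty r\|A'(r)\|^2dr\le\frac32\sum_kk\|A_{k+1}-A_k\|^2.\tag{7}$$

(a) Change variables to $z=t+\tau(t)$ and put $D(z)=\tau(t)-t$. Then $\int D'(z)^2dz=\mathcal E$, so $|D(z)|\le\sqrt{z\mathcal E}$. In particular $\tau=(z+D)/2\to\infty$. Since $\tau'dt\le dz$, the integral in the statement is at most
$$\int_0^\infty\Big\|A\Big(\frac{z+D(z)}2\Big)-A\Big(\frac{z-D(z)}2\Big)\Big\|^2dz.$$
The set where $|D(z)|>z/2$ lies in $[0,4\mathcal E]$. It contributes at most $16\,\mathcal E\sup_k\|A_k\|^2$.

On the complement, apply (7) and exchange the integrals. A given $r$ is counted only for those $z$ with $|z-2r|\le|D(z)|\le z/2$. They satisfy $z\le4r$, hence $|D(z)|\le2\sqrt{r\mathcal E}$, and they lie in an interval of length $4\sqrt{r\mathcal E}$. This part contributes at most $8\mathcal E\int r\|A'(r)\|^2dr$.

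(b) Let $\delta_k=|t_k-k|$, so that $\mathbb E\delta_k^2=k$ and $\mathbb E\delta_k^4\le9k^2$. Since $\sum_k\mathbb P(\delta_k>k/2)\le C$, these events contribute at most $C\sup_k\|A_k\|^2$. On their complements, apply (7). For $r\ge1$, the coefficient of $\|A'(r)\|^2$ is at most
$$\sum_{k\le2r}\mathbb E\big[\delta_k\mathbf 1_{\delta_k\ge|r-k|}\big]\le\sum_{k\le2r}\min\Big(\sqrt{2r},\frac{36r^2}{|r-k|^3}\Big)\le Cr.$$
The last step follows by splitting the sum at $|r-k|=\sqrt r$. ∎

## B Proofs of the main results

### B.1 Proof of Proposition 1

We rely on the following fact [15, Proposition 4.1]. Let $\Pi$ be a Poisson process on $(0,\infty)\times\mathbb R^d$ with intensity $dt\otimes\rho$, and let $q$ be a probability density with respect to $\rho$. Let $\xi$ be the smallest number for which the graph $t=\xi q(x)$ meets $\Pi$. Then the graph meets exactly one point $(\xi q(X),X)$, and $(\xi,X)\sim\mathrm{Exp}(1)\otimes q\rho$. The other points, shifted by $(t,x)\mapsto(t-\xi q(x),x)$, form a copy of $\Pi$ independent of $(\xi,X)$.

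We also use the identity
$$\mathbb E\int_0^\xi\phi(r)\,dr=\mathbb E\phi(\xi),\qquad\xi\sim\mathrm{Exp}(1).\tag{8}$$

**The coupling.** Let $q_k$ be the conditional density of $X_k$ given $X_1,\dots,X_{k-1}$ under $Q$, and let $h_k=\int q_k\log q_k\,d\rho$. Then $\sum_k\mathbb Eh_k=H$.

Apply the fact above successively with $q_1,q_2,\dots$ This produces pairs $(\xi_k,X_k)$ whose conditional distribution, given the previous pairs, is $\mathrm{Exp}(1)\otimes q_k\rho$. In particular $(X_k)\sim Q$.

Let $t_k=\xi_1+\dots+\xi_k$. Let $\tau(\cdot,x)$ be the continuous function that starts at $0$ and has slope $q_k(x)$ on $(t_{k-1},t_k)$. Step $k$ uses the point $(\tau_k,X_k)$ of $\Pi$, where $\tau_k=\tau(t_k,X_k)$.

For the second sequence, list the points of $\Pi$ as $(t_k',X_k')$ with $t_1'<t_2'<\cdots$ The $X_k'$ are i.i.d. with distribution $\rho$ and independent of $(t_k')$.

**Every point is used.** For $q\ge0$,
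$$\frac{(q-1)^2}{q+1}\le2(\sqrt q-1)^2\le2(q\log q-q+1).$$
The quantity $\mathcal E(x)$ that Lemma 4 associates with $\tau(\cdot,x)$ therefore satisfies
$$\mathbb E\int\mathcal E\,d\rho=\sum_k\mathbb E\Big[\xi_k\int\frac{(q_k-1)^2}{q_k+1}d\rho\Big]\le2H.\tag{9}$$
Hence, almost surely, $\tau(t_k,x)\to\infty$ for $\rho$-almost every $x$. After step $k$, the expected number of unused points with $t\le T$ is $\mathbb E\int(T-\tau(t_k,x))_+\rho(dx)$, which tends to zero. Thus $(\tau_k,X_k)_k$ and $(t_k',X_k')_k$ enumerate the same points.

**A martingale decomposition.** We may assume that $(A_k)$ has finite support. Indeed, multiplying it by $(1-k/T)_+$ at most doubles $[A]^2$, and we can then let $T\to\infty$ by dominated convergence. Define
$$\psi_k(r,x)=\big[A_k-A\big(\tau(t_{k-1},x)+rq_k(x)\big)\big]x,\qquad I_k(r)=\int_0^r\!\!\int\psi_k(r',x)\,q_k(x)\,\rho(dx)\,dr',$$
and $D_k=\psi_k(\xi_k,X_k)-I_k(\xi_k)$. By (8), the $D_k$ are martingale differences. Applying (8) to the derivative of $\|I_k\|^2$ gives
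$$\mathbb E\|I_k(\xi_k)\|^2=2\,\mathbb E\langle I_k(\xi_k),\psi_k(\xi_k,X_k)\rangle.$$
It follows that
$$\mathbb E\|D_k\|^2=\mathbb E\|\psi_k(\xi_k,X_k)\|^2\le R^2\,\mathbb E\|A_k-A(\tau_k)\|^2.\tag{10}$$
A change of variables shows that
$$I_k(\xi_k)=\xi_kA_km_k-\int\!\!\int_{\tau(t_{k-1},x)}^{\tau(t_k,x)}A(t)x\,dt\,\rho(dx).$$
The double integrals sum to $\big(\int_0^\infty A(t)dt\big)\int x\,\rho(dx)=0$. Moreover, $\sum_kA(\tau_k)X_k=\sum_kA(t_k')X_k'$, because every point is used. Therefore
$$\sum_kA_k(X_k-X_k'-m_k)=\sum_kD_k+\sum_k(\xi_k-1)A_km_k+\sum_k\big(A(t_k')-A_k\big)X_k'.$$

**Bounding the three sums.** Each sum on the right has orthogonal terms. The mean square of the third is at most $CR^2[A]^2$, by Lemma 4(b). That of the second is at most $2R^2[A]^2H$, since $\|m_k\|^2\le2R^2h_k$ by Lemma 2.

For the first sum, (8), Lemma 4(a) and (9) give
$$\sum_k\mathbb E\|A(t_k)-A(\tau_k)\|^2=\mathbb E\int\!\!\int_0^\infty\|A(t)-A(\tau(t,x))\|^2\,\partial_t\tau(t,x)\,dt\,\rho(dx)\le32[A]^2H.$$
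Together with (10) and Lemma 4(b), this yields $\sum_k\mathbb E\|D_k\|^2\le CR^2[A]^2(1+H)$. ∎

### B.2 Proofs of Theorem 2 and Corollary 1

Let $Q$ have density $\frac{d\nu}{d\mathcal D(S)}(\sum_kA_kx_k)$ with respect to $\rho^{\otimes\mathbb N}$. Its relative entropy is $H$, and the weighted sum has distribution $\nu$ under $Q$. By Proposition 1,
$$\mathcal W_1(\nu,\mathcal D(S))\le\mathbb E\Big\|\sum_kA_km_k\Big\|+CR[A]\sqrt{1+H}.$$
For every realization of $q_k$, every unit vector $v$ and every $\lambda>0$, Inequality (4) gives
$$\lambda\langle v,A_km_k\rangle\le h_k+\log\int e^{\lambda\langle v,A_kx\rangle}\rho(dx).$$
Sum over $k$, take the supremum over $v$, and then take expectations. Optimizing over $\lambda$ gives $\mathbb E\|\sum_kA_km_k\|\le\Gamma(H)$. Lemma 1 completes the proof of Theorem 2.

For Corollary 1, let $\Sigma=\nabla^2\mathcal L$. At stationarity, $\theta_0-\theta^\star$ is a weighted sum with $A_k=\gamma(I-\gamma\Sigma)^{k-1}$. We have
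$$\|A_{k+1}-A_k\|\le\gamma\max_{\gamma\mu\le x\le\gamma L}x(1-x)^{k-1}\le2\gamma\min(\gamma L,1/k)\,e^{-k/(2n)}.$$
Hence $[A]^2\le C\gamma^2\log(e\kappa)$. Also $\sum_k\|A_k\|^2\le\gamma/\mu$, so that $\Gamma(u)\le2K_0\sqrt{\gamma u/\mu}$. This proves (a).

The average has weights $\bar A_k=\frac1N\sum_{i=k-N+1}^kA_i$, where $A_i=0$ for $i\le0$. They satisfy
$$\sup_k\|\bar A_k\|\le\frac1{\mu N},\qquad\sum_k\|\bar A_k\|\le\frac1\mu,\qquad\bar A_{k+1}-\bar A_k=\frac{A_{k+1}-A_{k+1-N}}N.$$
For $N\ge n$, this gives $[\bar A]^2\le C\gamma^2(n^2+nN)/N^2\le C\gamma/(\mu N)$. It also gives $\|\mathrm{Cov}\,\bar\theta\|\le s^2/(\mu^2N)$. Bernstein's bound then yields $\Gamma(u)\le s\sqrt{2u}/(\mu\sqrt N)+Ru/(3\mu N)$, which proves (b). ∎

### B.3 Proof of Theorem 1

Let $\rho=\mathcal D(-\varepsilon_\zeta(\theta^\star))$. We index samples by their age, so that $X_1$ is the most recent. Since $g_\gamma$ is a contraction, a sequence with $\|X_k\|\le R$ determines a unique bounded solution of
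$$y_{k-1}=g_\gamma(y_k)+\gamma X_k,\qquad k\ge1.$$
Each $y_k$ is a function of $(X_j)_{j>k}$, and $\|y_k-\theta^\star\|\le R/\mu$.

Steps 1–3 concern this additive chain. Let $(X_k)\sim Q$ with $\mathrm{KL}(Q\|\rho^{\otimes\mathbb N})\le H$. Take $(X_k')$ from Proposition 1, let $(y_k')$ be its trajectory, and set $\eta_k=X_k-X_k'-m_k$.

**Step 1: the leading term.** Define
$$B_k=\int_0^1\nabla^2\mathcal L\big(y_k'+r(y_k-y_k')\big)dr,\qquad\Phi_1=I,\qquad\Phi_{k+1}=\Phi_k(I-\gamma B_k).$$
Then $\|\Phi_k\|\le\alpha^{k-1}$ and
$$y_0-y_0'=\gamma\sum_k\Phi_km_k+\gamma\sum_k\Phi_k\eta_k.$$
We apply Lemma 2 and the Cauchy-Schwarz inequality, then use $2\gamma^2/(1-\alpha^2)\le\gamma/\mu+\gamma^2$ and $s\le R$:
$$\mathbb E\Big\|\gamma\sum_k\Phi_km_k\Big\|\le\gamma s\sqrt{\frac{2H}{1-\alpha^2}}+\frac{\gamma RH}3\le s\sqrt{\frac{\gamma H}\mu}+\gamma R(1+H).\tag{11}$$

Proposition 1 does not apply directly to the second sum, because the $\Phi_k$ depend on the noise. Set
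$$w_k=e^{-k/(2n)},\qquad V_k=\Phi_kB_k/w_k,\qquad z_k=w_k(\eta_1+\dots+\eta_k).$$
Summation by parts gives
$$\gamma\sum_k\Phi_k\eta_k=\gamma^2\sum_kV_kz_k.\tag{12}$$

**Step 2: estimates on blocks.** Let $\mathcal I_j$ be the partition of $\{1,2,\dots\}$ into consecutive intervals of length $2^j$, and let $z_I=\sum_{k\in I}z_k$. We claim that, for every $j$,
$$\sum_{I\in\mathcal I_j}\mathbb E\|z_I\|^2\le CR^2n^2(1+H).\tag{13}$$
Indeed, $z_I=\sum_ia_{I,i}\eta_i$ with $a_{I,i}=\sum_{k\in I,\,k\ge i}w_k$. Stack the matrices $a_{I,i}\mathrm{Id}$, over finitely many intervals $I$, into one matrix $A_i$. Then $\|A_i\|\le2n$ and $\|A_{i+1}-A_i\|\le w_i$, so $[A]\le Cn$. Proposition 1 and monotone convergence give (13).

We next control the variation of $V_k$. Let $1\le p\le1/(\gamma L)$. Apply (5) in chronological order, starting arbitrarily far in the past for the first bound and from age $k+p$ for the second:
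$$\|y_k-\theta^\star\|_{L_2}\le2\gamma R\sqrt{n(1+H)},\qquad\|y_k-g_\gamma^{\,p}(y_{k+p})\|_{L_2}\le2\gamma R\sqrt{p(1+H)}.$$
Here $g_\gamma^{\,p}$ is the $p$-th iterate of $g_\gamma$. The same bounds hold for $y'$. Since $\|g_\gamma^{\,p}(y)-y\|\le\gamma Lp\|y-\theta^\star\|$, we obtain
$$\|B_{k+p}-B_k\|_{L_2}\le CM\gamma R\sqrt{1+H}\,\big(\sqrt p+\gamma Lp\sqrt n\big).$$
We also have $\|\Phi_k\|\le2w_k^2$, $\|\Phi_{k+p}-\Phi_k\|\le\gamma Lp\|\Phi_k\|$ and $w_k/w_{k+p}\le1+\gamma Lp$. Hence $\|V_k\|\le2Lw_k$ and
$$\|V_{k+p}-V_k\|_{L_2}\le Cw_k\Big(\gamma L^2p+M\gamma R\sqrt{1+H}\,\big(\sqrt p+\gamma Lp\sqrt n\big)\Big).\tag{14}$$

**Step 3: summation over scales.** Let $J=\lfloor\log_2(1/(\gamma L))\rfloor$. Write $V_I=V_{\min I}$, and let $\hat I\in\mathcal I_{j+1}$ be the interval containing $I\in\mathcal I_j$. By telescoping,
$$\sum_kV_kz_k=\sum_{I\in\mathcal I_J}V_Iz_I+\sum_{j<J}\sum_{I\in\mathcal I_j}(V_I-V_{\hat I})z_I.$$
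For $j\le J$, we have $\sum_{I\in\mathcal I_j}w_{\min I}^2\le2n/2^j$. At the top level, this gives
$$\Big(\sum_{I\in\mathcal I_J}\mathbb E\|V_I\|^2\Big)^{1/2}\le CL\sqrt\kappa.$$
At level $j<J$, with $p=2^j$, Inequality (14) gives
$$\Big(\sum_{I\in\mathcal I_j}\mathbb E\|V_I-V_{\hat I}\|^2\Big)^{1/2}\le C\Big(\gamma L^2\sqrt{np}+M\gamma R\sqrt{n(1+H)}\,\big(1+\gamma L\sqrt{np}\big)\Big).$$
Note that $\sum_{j<J}\gamma L\sqrt{n2^j}\le C\sqrt\kappa$. We now apply the Cauchy-Schwarz inequality and (13) at each level, which requires no independence. This yields
$$\gamma^2\,\mathbb E\Big\|\sum_kV_kz_k\Big\|\le C\gamma^2Rn(1+H)\Big(L\sqrt\kappa+M\gamma R\sqrt n\,(J+\sqrt\kappa)\Big)\le C\Lambda\gamma R(1+H).$$
Combining this with (11) and (12), we get
$$\mathbb E\|y_0-y_0'\|\le s\sqrt{\gamma H/\mu}+C\Lambda\gamma R(1+H).\tag{15}$$

**Step 4: state-dependent noise.** Since $\|\theta_t-\theta^\star\|\le\alpha^t\|\theta_0-\theta^\star\|+R/\mu$, an invariant distribution is supported within distance $R/\mu$ of $\theta^\star$. It therefore suffices to treat $\pi=\mathcal D(\theta_T)$.

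Define a probability $\mathbb P$ as follows. Draw $\theta_0$ and, independently, the i.i.d. variables $(X_k)_{k>T}$. At each step $t<T$, draw the SGD noise $\varepsilon_t$ together with $-X_{T-t}$ from an optimal $\mathcal W_2$ coupling of the noise distributions at $\theta_t$ and $\theta^\star$. This coupling can be chosen measurably [18, Corollary 5.22]. Under $\mathbb P$, the whole sequence $(X_k)$ has distribution $\rho^{\otimes\mathbb N}$.

Let $d\mathbb Q=\frac{d\nu}{d\pi}(\theta_T)\,d\mathbb P$. Then $\mathrm{KL}(\mathbb Q\|\mathbb P)=H$, and $\theta_T\sim\nu$ under $\mathbb Q$. By (5),
$$\|\theta_t-\theta^\star\|_{L_2(\mathbb Q)}\le\alpha^tr_0+2\gamma R\sqrt{n(1+H)}.$$
Apply (6) to $\Delta_t=\theta_t-y_{T-t}$, with $a=2r_0$, $b=2\gamma R$ and $v_t=\gamma^2L_{\mathcal W}^2\|\theta_t-\theta^\star\|^2$. The condition on $T$ gives $\alpha^Tr_0\le\gamma R$ and $\sqrt T\alpha^{T-1}r_0\le2\gamma R\sqrt n$. Thus
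$$\sqrt V\le\gamma L_{\mathcal W}\big(2\gamma R\sqrt n+2\gamma Rn\sqrt{1+H}\big)\le4\gamma R\,\frac{L_{\mathcal W}}\mu\sqrt{1+H},$$
and so
$$\mathbb E_{\mathbb Q}\|\theta_T-y_0\|\le C\gamma R\,(1+L_{\mathcal W}/\mu)(1+H).$$
The same bound holds under $\mathbb P$.

The distribution of $(X_k)$ under $\mathbb Q$ has relative entropy at most $H$. Hence (15) bounds the $\mathcal W_1$ distance between the distributions of $y_0$ under $\mathbb Q$ and $\mathbb P$. The triangle inequality gives (2), and Lemma 1 gives (3). ∎

### B.4 Proof of Theorem 3

Let $\Psi_\zeta(\theta)=\theta-\gamma\nabla\ell(\theta,\zeta)$ and $P_\gamma g=\mathbb E\,g\circ\Psi_\zeta$. By Assumption 3, each $\Psi_\zeta$ is 1-Lipschitz and $\mathbb E\|(I-\gamma\nabla^2\ell)v\|^2\le\alpha\|v\|^2$. Integrating along segments gives
$$\|\Psi_\zeta(x)-\Psi_\zeta(y)\|_{L_2}\le\sqrt\alpha\,\|x-y\|,\qquad\|\varepsilon_\zeta(x)-\varepsilon_\zeta(y)\|_{L_2}\le L_{\mathcal W}\|x-y\|.$$
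In particular, $\pi_\gamma$ exists and is unique. It has bounded support, and $\theta\sim\pi_\gamma$ satisfies $\|\theta-\theta^\star\|_{L_2}\le\gamma R\sqrt n$.

**Step 1: reduction to one step.** We may assume that $f$ is bounded. By Lasry-Lions regularization [19], for each $\delta>0$ there is a 1-Lipschitz $\tilde f$ with $|\tilde f-f|\le\delta$ and $\mathrm{Lip}(\nabla\tilde f)\le C/\delta$. From $\nabla P_\gamma g=\mathbb E[(I-\gamma\nabla^2\ell)\,\nabla g\circ\Psi_\zeta]$ we obtain
$$\mathrm{Lip}(P_\gamma g)\le\sqrt\alpha\,\mathrm{Lip}(g),\qquad\mathrm{Lip}(\nabla P_\gamma g)\le\alpha\,\mathrm{Lip}(\nabla g)+\gamma M'\,\mathrm{Lip}(g).$$
Hence $g_t=\alpha^{-t/2}P_\gamma^t\tilde f$ is 1-Lipschitz, and its gradient is $b$-Lipschitz with $b=C(1/\delta+M'/\mu)$. The martingale decomposition of the variance gives, for $\zeta$ independent of $\theta\sim\pi_\gamma$,
$$\mathrm{Var}_{\pi_\gamma}\tilde f=\sum_{t\ge0}\alpha^t\,\mathbb E\,\mathrm{Var}\big(g_t(\Psi_\zeta(\theta))\mid\theta\big)\le n\sup_t\|g_t(\Psi_\zeta(\theta))-g_t(\theta)\|_{L_2}^2.\tag{16}$$
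Fix $g=g_t$. Set $X=-\varepsilon_\zeta(\theta^\star)$, $\Sigma=\nabla^2\mathcal L(\theta^\star)$, $B=I-\gamma\Sigma$ and $\chi=\gamma R\Lambda'/\sqrt n$.

**Step 2: inserting the sample in the past.** Write the stationary trajectory as $y_{k-1}=\Psi_{\zeta_k}(y_k)$, with $y_0=\theta$. For $k\ge0$, let
$$\theta^{(k)}=\Psi_{\zeta_1}\circ\dots\circ\Psi_{\zeta_k}\circ\Psi_\zeta(y_k).$$
The pair $(\theta^{(k)},\zeta)$ has the same distribution as $(\theta,\zeta_{k+1})$. We claim that
$$\|\theta^{(k)}-\theta-\gamma B^kX\|_{L_2}\le C\chi.\tag{17}$$
Replacing $\Psi_\zeta(y_k)$ by $y_k+\gamma X$ changes $\theta^{(k)}$ by at most $\gamma(L+L_{\mathcal W})\gamma R\sqrt n\le\chi$ in $L_2$. After this replacement, the difference between the two trajectories starts at $\gamma X$ and never exceeds $\gamma R$ in norm.

Each step multiplies this difference by $B$ and adds two terms. The first is a linearization error of norm at most $\gamma M(\|y_j-\theta^\star\|+\gamma R)\gamma R$. The second is a martingale difference of $L_2$ norm at most $\gamma^2L_{\mathcal W}R$. Their accumulated $L_2$ norms are at most $2\gamma^3MR^2n^{3/2}\le2\chi$ and $\gamma^2L_{\mathcal W}R\sqrt n\le\chi$. This proves (17).

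**Step 3: the one-step estimate.** Telescope $g$ along the points $\theta+\gamma B^kX$. The $k$-th step is $\gamma^2\Sigma B^kX$, whose length is at most $\kappa\gamma R\alpha^k/n\le\chi$. By (17),
$$\Big\|g(\theta+\gamma X)-g(\theta)-\sum_{k\ge0}\langle\nabla g(\theta^{(k)}),\gamma^2\Sigma B^kX\rangle\Big\|_{L_2}\le Cb\kappa\gamma R\chi.$$
Let $Y_k=\alpha^{-k/2}\gamma^2\Sigma B^k\varepsilon_{\zeta_{k+1}}(\theta^\star)$. By the equality in distribution of Step 2, the $L_2$ norm of the sum is at most
$$\sum_k\alpha^{k/2}\|\langle\nabla g(\theta),Y_k\rangle\|_{L_2}\le\Big(n\,\mathbb E\Big\|\sum_kY_kY_k^\top\Big\|\Big)^{1/2}.$$
For independent vectors with $\|Y_k\|\le a$, the matrix Chernoff bound [20, Theorem 5.1.1] states that
$$\mathbb E\Big\|\sum_kY_kY_k^\top\Big\|\le2\Big\|\sum_k\mathbb EY_kY_k^\top\Big\|+a^2\log d.$$
Here $a=\gamma^2LR$ and $\|\sum_k\mathbb EY_kY_k^\top\|\le\gamma^4L^2s^2n$. The sum therefore has $L_2$ norm at most $C\kappa\gamma\big(s+R\sqrt{(\log d)/n}\big)$.

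It remains to compare $g(\Psi_\zeta(\theta))$ with $g(\theta+\gamma X)$. Dropping the term $\gamma\nabla\mathcal L(\theta)$ costs at most $\kappa\gamma R/\sqrt n$ in $L_2$. The two remaining points lie within $\gamma R$ of $\theta$ and differ by $Z=\gamma(\varepsilon_\zeta(\theta^\star)-\varepsilon_\zeta(\theta))$, with $\|Z\|_{L_2}\le\chi$. The values of $g$ at these points differ by $\langle\nabla g(\theta),Z\rangle$, up to an error $b\gamma R\|Z\|$. This inner product has $L_2$ norm at most $2\gamma\bar s$.

Inserting these bounds in (16), we obtain
$$\sqrt{\mathrm{Var}_{\pi_\gamma}f}\le\delta+C\kappa\Big(\bar s\sqrt{\gamma/\mu}+\gamma R\sqrt{1+\log d}+\gamma^2R^2\Lambda'\Big(\frac1\delta+\frac{M'}\mu\Big)\Big).$$
The choice $\delta=\gamma R\sqrt{\Lambda'}$ finishes the proof. ∎

### B.5 Proof of Proposition 2

(a) Write $\theta=\gamma\sum_{k\ge0}\alpha^kB_kU_k$ and $W=\sum_k\alpha^{2k}B_k$, and let $\bar W=1/(1-\alpha^2)$. Then
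$$W\le\bar W,\qquad\mathrm{Var}\,W\ge\bar W/8,\qquad\mathbb E[\|\theta\|^2\mid(B_k)]=\gamma^2dW.$$
With $a=\mathbb E\|\theta\|$, the Cauchy-Schwarz inequality gives
$$\gamma^2d\,\mathrm{Var}\,W=\mathbb E\big[(\|\theta\|-a)(\|\theta\|+a)(W-\mathbb EW)\big]\le2\gamma\sqrt{d\,\bar W\,\mathrm{Var}\,W\,\mathrm{Var}\|\theta\|}.$$
Rearranging proves the claim.

(b) We adapt the classical example on the cube [13]. Let $f$ be the distance to the set $\{x\in R\mathbb Z^d:\sum_jx_j\le0\}$. The variable $Z=\sum_jS_j/R$ is a sum of $N$ random signs.

We have $f(S)=0$ when $Z\le0$. We also have $f(S)^2\ge R^2Z_+$, because the squared norm of an integer vector is at least the sum of its coordinates. Since $\mathbb E|Z|\ge\sqrt{N/3}$,
$$\mathrm{Var}f(S)\ge\mathbb P(f(S)=0)\,\mathbb Ef(S)^2\ge\tfrac14R^2\,\mathbb E|Z|\ge R^2\sqrt N/7.$$

(c) Take $\ell=\frac12(X^\top\theta-Y)^2$, where $X=\sqrt d\,e_J$, the index $J$ is uniform, and $Y$ is an independent random sign. With $\gamma=1/d$, a step replaces the $J$-th coordinate by $Y/\sqrt d$. The stated constants hold with $\Theta=[-d^{-1/2},d^{-1/2}]^d$, and $\pi_\gamma$ is uniform on the vertices of this cube. The argument of (b), on the lattice $d^{-1/2}\mathbb Z^d$, gives
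$$\mathrm{Var}_{\pi_\gamma}f\ge\frac1{7\sqrt d}=\frac{\gamma^2R^2L_{\mathcal W}}{63\mu}.$$

(d) The variance bound follows from Theorem 1, with $s=\Lambda=1$ and $R=\sqrt d$. Each coordinate of $\sqrt d\,\theta$ is distributed as $\sum_{k\ge0}\alpha^k\xi_k$, where the $\xi_k$ are independent, equal to $\pm1$ with probability $1/(2d)$ each, and zero otherwise.

As $d\to\infty$, the variance of this sum tends to $1/2$, its fourth cumulant tends to $1/4$, and its sixth moment stays bounded. No subsequence can therefore converge to a Gaussian. For large $d$, the sum is thus at $\mathcal W_2$ distance at least $c$ from every one-dimensional Gaussian. Adding the squared costs over the $d$ coordinates gives $\mathcal W_2^2(\pi_\gamma,\mathcal N)\ge c^2$ for every Gaussian distribution $\mathcal N$ on $\mathbb R^d$. ∎
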